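# A Short Proof of Achievability for High-Dimensional Salient Feature Subset Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tan, Johnson and Willsky gave a scaling law under which exhaustive search recovers $k$ salient features out of $d$ from $n$ samples. We give a short proof of their error bound, with the same decoder and the same exponent. It rests on one observation: a table of counts that misleads the decoder still misleads it when repeated. Sanov's theorem, the contraction principle and the variational formula for the exponent are not needed. We also show that three of the original assertions need correction. In particular, the constant in the scaling law vanishes whenever $k$ is unbounded. A second short argument, using the Hellinger distance, restores the law for growing $k$ under the original assumptions.**

***Index Terms*—Salient feature subset, Error exponents, Superadditivity, Hellinger distance.**

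## I. Introduction

Suppose that a factory logs a million test readings for each of a few thousand chips, half of which later fail. Perhaps twenty readings carry all the information about failure, and the engineers want to know which twenty. A natural procedure is to score every set of twenty by how well it separates the two groups in the data, and to keep the best. With so many candidates, a useless set may win by chance. How many chips are needed to make this unlikely?

Tan, Johnson and Willsky [1] studied this question with the empirical KL-divergence as the score. Their main result [1, Theorem 3] is a scaling law on the number of samples $n$, the number of variables $d$ and the number of salient variables $k$. It involves a constant $B$, the infimum over $d$ of the error exponents in fixed dimension. Under this law, the error probability is stated to be $O(e^{-nc})$, where $c=B-\limsup_n\frac kn\log\frac{d-k}{k}>0$.

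This paper makes three contributions. Firstly, we obtain the exponent $c$ from independence and counting alone (Proposition 1 and Theorem 2). The route in [1] computes each fixed-dimensional exponent by Sanov's theorem and the contraction principle, and then applies large deviations bounds again as the dimension grows. We never compute the exponent, because its definition already implies the finite-sample bound that is needed.

Secondly, we correct three assertions of [1] that are false as printed.

- The bound $O(e^{-nc})$ must be read as $e^{-nc+o(n)}$ (Example 2).
- The scaling law gives only $c\ge0$ (Example 2). Achievability remains true when $c=0$. This boundary case, which [1] does not consider, takes a separate and longer argument, given in the Appendix.
- The assumptions do not imply $B>0$, although the law divides by $B$. Proposition 4 determines exactly when $B>0$. It is necessary that $k$ be bounded.

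Thirdly, we prove the intended conclusion for growing $k$ under the original assumptions (Theorem 5). The KL score cannot deliver it under those assumptions (Example 1), but the Hellinger distance does, with an explicit constant.

Several of our ideas have precedents. The union bound over competing sets follows [1]. Concatenating independent blocks is the superadditivity device used for Cramér's theorem by Bahadur and Zabell [2] and by Cerf and Petit [3]. Our error region need not be convex, so we apply the device to one table at a time. The failure of the plug-in KL estimator at empty cells is well known [4]. The Bhattacharyya coefficient is a classical selection criterion [5], and Sason [6] compares the data-processing losses of different divergences through their curvature, as we do in Section IV. Related recovery problems, under other models, are treated in [7], [8]. The proofs of [1] were issued in a supplement that we have not seen, so our comparison is with the outline printed in [1]. We know of no other proof.

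## II. Notation, System Model and Definitions

Let $\mathcal X$ be a finite alphabet with at least two letters. For each $d\ge2$, let $P^{(d)},Q^{(d)}$ be distributions on $\mathcal X^d$ that are nowhere zero, as in [1]. We usually drop the superscript. We observe $n$ i.i.d. samples $\mathbf x^n$ from $P$ and, independently, $n$ i.i.d. samples $\mathbf y^n$ from $Q$. Their empirical distributions (types) are $\widehat P$ and $\widehat Q$. Logarithms are natural.

### A. The Salient Set

For each $d$ we are given an integer $k$ with $1\le k<d$. The letter $T$ always denotes a $k$-element subset of $\{1,\dots,d\}$, and a subscript $T$ denotes the marginal on $T$. Put
$$r_T:=P_T/Q_T,\qquad D_T:=D(P_T\|Q_T),\qquad \widehat D_T:=D(\widehat P_T\|\widehat Q_T)\in[0,\infty].$$

*Definition 1 (Salient Set):* A $k$-element set $S$ is *salient* if $D_S=D(P\|Q)$.

### B. The Decoder and Achievability

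A decoder $\psi_n$ knows $k$ and maps the samples to a $k$-element set. We write $p_n(\psi_n)$ for the probability that its output differs from the salient set $S$.

*Definition 2 (Exhaustive Search Decoder):* The *exhaustive search decoder* (ESD) $\psi_n^*$ returns any $T$ that maximizes the score $\widehat D_T$.

*Definition 3 (Achievability):* A sequence $(n,d(n),k(n))$ is *achievable* if some sequence of decoders has $p_n(\psi_n)\to0$.

However it breaks ties, the ESD can err only on the event
$$E_n:=\{\widehat D_T\ge\widehat D_S\text{ for some }T\ne S\}.$$
If ties are resolved against $S$, this is exactly its error event.

## III. Conditions for Recovery by Exhaustive Search

### A. Assumptions on the Distributions

We use the assumptions of [1]. The constants $\eta,L>0$ do not depend on $d$.

- **A1** (*Saliency*): Each pair $P^{(d)},Q^{(d)}$ has a salient set $S$ of size $k$.
- **A2** (*Distinguishability*): $D_S-D_T\ge\eta$ for all $T\ne S$.
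- **A3** (*Bounded likelihood ratio*): $e^{-L}\le r_S\le e^L$.

### B. Fixed Numbers of Variables and Salient Variables

The error exponent in dimension $d$ and its greatest lower bound are
$$C_d:=\liminf_{n\to\infty}-\frac1n\log\Pr(E_n),\qquad B:=\inf_d C_d. \tag{1}$$
These are the quantities in [1, (11) and (16)], with ties counted as errors. Although $C_d$ is defined asymptotically, it controls every sample size.

***Proposition 1 (Repetition Bound):*** For all $n$ and $d$,
$$\Pr(E_n)\le\binom dk(n+1)^{2|\mathcal X|^{2k}}e^{-nC_d}. \tag{2}$$

*Proof:* Fix $T\ne S$. The *table* of the data records how often each pattern in $\mathcal X^{S\cup T}$ occurs in $\mathbf x^n$ and in $\mathbf y^n$. There are at most $(n+1)^{2|\mathcal X|^{2k}}$ tables. Each determines $\widehat D_S$ and $\widehat D_T$, and we call it *bad* if $\widehat D_T\ge\widehat D_S$.

Let a bad table have probability $\pi$. Draw $mn$ samples from each distribution and split the data into $m$ blocks of size $n$. With probability $\pi^m$, every block produces this table. The pooled data then have the same types on $S\cup T$ as each block, so $E_{mn}$ occurs. Hence $\Pr(E_{mn})\ge\pi^m$ for all $m$, and (1) gives $\pi\le e^{-nC_d}$. Summing over bad tables and over $T$ proves (2). ∎

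### C. Achievability in the High-Dimensional Case

Now let $d$ and $k$ depend on $n$. The scaling law of [1], which presupposes $B>0$, requires that for some $\epsilon\in(0,1)$ and all large $n$,
$$n>\max\left\{\exp\left(\frac{2k\log|\mathcal X|}{1-\epsilon}\right),\ \frac kB\log\frac{d-k}{k}\right\}. \tag{3}$$
Put
$$R:=\limsup_{n\to\infty}\frac kn\log\frac{d-k}{k},\qquad c:=B-R.$$
Under (3) we have $c\ge0$.

***Theorem 2 (Main Result: Achievability):*** Assume A1–A3 and (3). Then, for every rule for breaking ties,
$$p_n(\psi_n^*)\le e^{-nc+o(n)}. \tag{4}$$
Moreover, $p_n(\psi_n^*)\to0$ exponentially fast, so the ESD achieves the law (3).

*Proof:* The first term in (3) gives $|\mathcal X|^{2k}<n^{1-\epsilon}$, and so $k=O(\log n)$. Since $\binom dk\le(ed/k)^k$ and $d\le(k+1)(d-k)$,
$$
\begin{aligned}
\log\left[\binom dk(n+1)^{2|\mathcal X|^{2k}}\right]
&\le k\log\frac{d-k}{k}+k\log\big(e(k+1)\big)+2n^{1-\epsilon}\log(n+1)\\
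&\le nR+o(n).
\end{aligned} \tag{5}
$$
Substituting (5) and $C_d\ge B$ into (2) proves (4). This gives exponential decay whenever $c>0$. The boundary case $c=0$ is Proposition 6 in the Appendix. ∎

In particular, for constant $k$ the dimension may grow as fast as $e^{nB/k}$.

The rest of the paper uses the standard bounds on types [9, Theorems 11.1.1 and 11.1.4]. For $n$ i.i.d. samples from a distribution $p$ on $M$ points, there are at most $(n+1)^M$ types, and each type $t$ satisfies
$$(n+1)^{-M}e^{-nD(t\|p)}\le\Pr(\widehat p=t)\le e^{-nD(t\|p)}. \tag{6}$$

*Remark:* The exponent is also specified in [1, (14)–(15)] by a variational formula, and Theorem 2 holds with that definition too. For distributions $p,q$ on $\mathcal X^U$, where $U=S\cup T$, let
$$I(p,q):=D(p\|P_U)+D(q\|Q_U). \tag{7}$$
The formula is the minimum $J_d$ of $I$ over all $T\neq S$ and all pairs that give $S$ and $T$ equal scores. By A2 and the intermediate value theorem, the segment from $(P_U,Q_U)$ to any bad pair of types contains such a tie. By convexity, $I$ is no larger at the tie than at the bad pair. So (6) bounds the probability of each bad table by $e^{-nJ_d}$, and $C_d\ge J_d$.

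### D. Positivity of the Exponent

Let $h(p,q):=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance, and put
$$\Delta_n:=\max_T\max\{h(\widehat P_T,P_T),\,h(\widehat Q_T,Q_T)\}.$$

***Lemma 3 (Likelihood Ratios and Sampling Error):*** Assume A1 and A3.

(a) For $\mathbf y\sim Q$ and every $T$, we have $r_T(\mathbf y_T)=\mathbb E[r_S(\mathbf y_S)\mid\mathbf y_T]$. In particular, $e^{-L}\le r_T\le e^L$.

(b) For every $\delta>0$, $\ \Pr(\Delta_n\ge\delta)\le2\binom dk(n+1)^{|\mathcal X|^k}e^{-n\delta^2}$.

*Proof:* (a) With $r=P/Q$, we have $r_T=\mathbb E[r\mid\mathbf y_T]$ for every $T$. A1 says that $\mathbb E[r\log r]=\mathbb E[r_S\log r_S]$. Since $t\log t$ is strictly convex, this forces $r=r_S$.

(b) From $\log u\le u-1$ we get $D(t\|p)\ge2-2\sum\sqrt{tp}=h(t,p)^2$. Apply (6) and sum over types, over sets $T$ and over the two samples. ∎

We also need the variational inequality (see, *e.g.*, [10])
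$$D(p\|q)\ge\sum p\log f-\sum qf+1, \tag{8}$$
valid for every $f\ge0$ that is positive on the support of $p$. It follows by summing $u\log(u/v)\ge u-v$ with $u=p$ and $v=qf$.

The size of $C_d$ is governed by the probability of the rarest pattern on a competing set,
$$\mu_d:=\min_{T\ne S}\ \min_{a\in\mathcal X^T}Q_T(a)\le|\mathcal X|^{-k}.$$

***Proposition 4 (Size of the Exponent):*** Under A1–A3, there is a $\kappa>0$, depending only on $\eta$ and $L$, such that
$$\kappa\mu_d\le C_d\le-\log(1-\mu_d).$$
Hence $B>0$ if and only if $\inf_d\mu_d>0$. In particular, $B=0$ if $k$ is unbounded.

*Proof:* Let $T$ and $a$ attain $\mu_d$. With probability at least $P_T(a)(1-\mu_d)^n$, the pattern $a$ occurs in $\mathbf x^n$ but not in $\mathbf y^n$. Then $\widehat D_T=\infty$, which proves the upper bound.

For the lower bound, choose $\tau\in(0,1)$ so small that
$$(4L+2e^L)\tau+2\log\frac{1+\tau}{1-\tau}<\eta.$$
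Suppose that $\Delta_n<\tau\sqrt{e^{-L}\mu_d}$. Since $\|p-q\|_1\le2h(p,q)$, every $\widehat P_T$ and $\widehat Q_T$ is within $2\tau$ of the true marginal in $\ell_1$. For $T\ne S$, Lemma 3(a) shows that $P_T$ and $Q_T$ are at least $e^{-L}\mu_d$ everywhere. Thus $\widehat P_T\le(1+\tau)^2P_T$ and $\widehat Q_T\ge(1-\tau)^2Q_T$, and
$$\widehat D_T\le\sum\widehat P_T\log r_T+2\log\frac{1+\tau}{1-\tau}\le D_T+2L\tau+2\log\frac{1+\tau}{1-\tau}.$$
Taking $f=r_S$ in (8) gives $\widehat D_S\ge D_S-2L\tau-2e^L\tau$. By A2, $E_n$ does not occur. Lemma 3(b) now gives $C_d\ge\tau^2e^{-L}\mu_d$. ∎

The upper bound does not depend on how ties are broken. At the cost of a constant factor in probability, we may also require the first $|\mathcal X|^k$ samples of $\mathbf y^n$ to show every pattern on $S$ while differing from $a$ at a coordinate of $T\setminus S$. Then $\widehat D_S<\infty=\widehat D_T$.

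### E. Two Negative Results

In both examples $\mathcal X=\{0,1\}$, $k=1$, $S=\{1\}$, and the coordinates are independent. Both satisfy A1–A3.

*Example 1 (No Positive Constant Can Replace $B$ for the ESD):* Let feature 1 be Bernoulli$(2/3)$ under $P$ and Bernoulli$(1/3)$ under $Q$. Let all other features be Bernoulli$(1/d)$ under both. Take $d=n$, which satisfies (3) with any positive constant in place of $B$.

Independently for each $j>1$, the symbol 1 appears in coordinate $j$ of $\mathbf x^n$ but not of $\mathbf y^n$ with probability tending to $e^{-1}(1-e^{-1})$. So, with probability tending to one, some non-salient feature has an infinite score while feature 1 has a finite score. Hence $p_n(\psi_n^*)\to1$.

*Example 2 ($c$ Can Vanish, and the $o(n)$ Term Is Needed):* Let feature 1 be Bernoulli$(1-\theta)$ under $P$ and Bernoulli$(\theta)$ under $Q$, with $\theta=8^{-10}$. Let all other features be fair coins, and resolve ties against $S$. Put $u_n:=\Pr(\widehat D_{\{2\}}\ge\widehat D_{\{1\}})$. Since $u_n\le\Pr(E_n)\le(d-1)u_n$, we have $C_d=B$ for every $d$. Proposition 4 gives $0<B\le\log2$.

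The choice $d=\lceil e^{nB}\rceil$ satisfies (3) and has $c=0$.

Next let $d=e^{o(n)}$, so that $c=B$. Since $0.8\log9>1$, the event $\widehat D_{\{1\}}<1$ requires at least a tenth of one of the two samples to take its rare value. Its probability is therefore at most $2\cdot2^n\theta^{n/10}=2\cdot4^{-n}$.

Given any value $\widehat D_{\{1\}}\ge1$, the other features reach that value independently, each with some probability $\pi\le\Pr(\widehat D_{\{2\}}\ge1)$. The latter is exponentially small by (6). For large $n$ we thus have $(d-1)\pi\le1$, and so $1-(1-\pi)^{d-1}\ge(d-1)\pi/2$. Averaging gives
$$p_n(\psi_n^*)\ge\tfrac12(d-1)(u_n-2\cdot4^{-n}).$$
By (1), $u_n=e^{-nB+o(n)}$ along a subsequence. Take $d=n+\lceil ne^{-nB}/u_n\rceil$ there, and $d=n$ elsewhere. Then $d=e^{o(n)}$, but $p_n(\psi_n^*)\ge ne^{-nc}/4$ infinitely often. So $p_n(\psi_n^*)$ is not $O(e^{-nc})$.

## IV. Extension to a Growing Number of Salient Variables

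By Proposition 4, the law (3) is vacuous when $k\to\infty$. The cause is the sensitivity of the KL score to rare patterns, and a change of score removes it. Let $\psi_n^{\mathrm H}$ return any $T$ that maximizes $h(\widehat P_T,\widehat Q_T)$. Like the ESD, this decoder needs to know only $k$.

***Theorem 5 (Achievability with an Explicit Constant):*** Assume A1–A3 and put $\beta:=\eta^2e^{-L}/512$. For all $n$ and $d$,
$$p_n(\psi_n^{\mathrm H})\le2\binom dk(n+1)^{|\mathcal X|^k}e^{-2n\beta}. \tag{9}$$
If (3) holds with $\beta$ in place of $B$, then $R\le\beta$ and $p_n(\psi_n^{\mathrm H})\le e^{-n(2\beta-R)+o(n)}$. In particular, the error probability is $O(e^{-n(\beta-R)})$, and it tends to zero exponentially fast even if $R=\beta$.

*Proof:* Let $\rho_T:=\sum\sqrt{P_TQ_T}$, and let $\widehat\rho_T$ be its empirical version. Since $h(\widehat P_T,\widehat Q_T)^2=2-2\widehat\rho_T$, the decoder minimizes $\widehat\rho_T$.

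The function $f(t)=-4e^{L/2}\sqrt t-t\log t$ has $f''(t)=e^{L/2}t^{-3/2}-t^{-1}\ge0$ on $(0,e^L]$. Lemma 3(a) and Jensen's inequality give $\mathbb E_Qf(r_T)\le\mathbb E_Qf(r_S)$. For $T\ne S$, this reads
$$4e^{L/2}(\rho_T-\rho_S)\ge D_S-D_T\ge\eta.$$
Each $\rho_T$ and $\widehat\rho_T$ is an inner product of two unit vectors, so $|\widehat\rho_T-\rho_T|\le2\Delta_n$ by the Cauchy–Schwarz inequality. An error therefore forces $\Delta_n\ge\eta e^{-L/2}/16=\sqrt{2\beta}$. Lemma 3(b) gives (9), and (5) gives the remaining claims. ∎

Thus A1–A3 do imply recovery from $\max\{c_1k\log((d-k)/k),\,e^{c_2k}\}$ samples for suitable constants $c_1,c_2$, as announced in [1].

## V. Conclusion and Further Work

The error exponent of [1, Theorem 3] follows from repeating a bad table and counting tables. The constant $B$ is positive exactly when the patterns on competing sets have probabilities bounded away from zero, and the Hellinger decoder needs no such condition. We have not optimized $\beta$. It would be interesting to find the best dependence on $\eta$ and $L$ attainable by a decoder that knows only $k$.

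## Appendix: The Boundary Case $c=0$

***Proposition 6:*** Assume A1–A3 and $B>0$. There is a $\delta>0$ such that, for all $n$ and $d$,
$$\Pr(E_n)\le2(n+1)^{|\mathcal X|^k}e^{-n\delta^2}+\binom dk(n+1)^{2|\mathcal X|^{2k}}e^{-n(B+\delta)}.$$
By (5), this bound decays exponentially under (3), even if $c=0$.

*Proof:* Let $I$ be as in (7). Call a pair $(p,q)$ bad if $D(p_T\|q_T)\ge D(p_S\|q_S)$. Write $G(p,q)=D(p_T\|q_T)-D(p_S\|q_S)$ whenever the second term is finite.

We claim that there is a $\delta>0$, independent of $d$ and $T$, such that every bad pair with $h(p_S,P_S)<\delta$ and $h(q_S,Q_S)<\delta$ has $I\ge B+\delta$. The proposition then follows from (6). Its first term covers the event that an empirical marginal on $S$ is at distance at least $\delta$ from the truth, as in Lemma 3(b). Its second term covers the remaining bad tables.

Suppose that the claim fails for $\delta=1,\frac12,\frac13,\dots$.

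*Step 1: A limiting counterexample.* By Proposition 4, $k$ is bounded. After relabeling coordinates and passing to a subsequence, we may assume that $S,T,U$ are fixed and that $P_U,Q_U,r_S,p,q$ converge. Denote the limits by $P,Q,r,p,q$. Define $I$ using these limits, and let $\Omega$ be the support of $Q$.

Then $P=rQ$, where $r\in[e^{-L},e^L]$ depends only on $x_S$. Also $p_S=P_S$ and $q_S=Q_S$. Lower semicontinuity gives $I(p,q)\le B$, so $p$ and $q$ are supported in $\Omega$. Three further properties hold in the limit.

1. On $\Omega$, $r$ is not a function of $x_T$. Indeed, the gap in A2 persists because the likelihood ratios are bounded.
2. For every $a$, $-\log(1-Q_T(a))\ge B$, by Proposition 4.
3. Every pair on $\Omega$ with $G>0$ has $I\ge B$. To see this, approximate it by rational pairs with the same supports and $G>0$. In each model of the sequence, these have $I\ge C_d\ge B$ by the lower bound in (6). Now take limits.

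Suppose that $q_T(a)=0$ for some $a$. Then $D(q\|Q)\ge-\log(1-Q_T(a))\ge B$, so $p=P$. For small $t>0$, the pair $(P,(1-t)q+tQ)$ has $G>0$ and $I<B$, contradicting property 3. Thus $q_T>0$, and the score of $T$ is continuous at $(p,q)$. The score of $S$ is lower semicontinuous, so $G(p,q)\ge0$.

*Step 2: A Lagrange multiplier.* Put $s=p_T/q_T$. Let $K$ be the convex set of pairs $(p',q')$ on $\Omega$ such that $p'$ vanishes wherever $s$ does and $q'_S$ has the same support as $Q_S$. On $K$, define the finite concave function
$$F(p',q'):=\sum p'\log s-\sum q's+1-D(p'_S\|q'_S).$$
By (8), $F\le G$, with equality at $(p,q)$.

The function $F$ is positive somewhere on $K$. Indeed, suppose $F(p,q)=0$, and use property 1 to choose $x\in\Omega$ with $s(x)\ne r(x)$. If $s(x)>r(x)$, moving $p$ toward the point mass at $x$ increases $F$ at rate $\log(s(x)/r(x))$. Otherwise, moving $q$ toward that point mass increases $F$ at rate $r(x)-s(x)$.

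If finitely many real convex functions on a convex set are never simultaneously negative, then some nontrivial nonnegative combination of them is nonnegative throughout the set [11, Theorem 21.1]. By property 3, this applies to $I-B$ and $-F$. The coefficient of $I-B$ cannot vanish, since $F$ is positive somewhere. Hence $I-\lambda F\ge B$ on $K$ for some $\lambda\ge0$. It follows that $I(p,q)=B$, that $\lambda F(p,q)=0$, and that $(p,q)$ minimizes $I-\lambda F$.

The term $D(p'_S\|q'_S)$ is differentiable at $(p,q)$. Replacing it by its tangent, we see that $(p,q)$ also minimizes the convex function
$$I(p',q')-\lambda\sum p'\log(s/r)-\lambda\sum q'(r-s).$$
Its unique minimizer is
$$p=P\,(s/r)^\lambda/Z,\qquad q=Q\,e^{\lambda(r-s)}/Z', \tag{10}$$
where $Z,Z'$ are normalizing constants and $0^\lambda:=0$ even for $\lambda=0$.

Since $\lambda F(p,q)=0$ and $\sum qr=\sum qs=1$, we get $D(p\|P)=-\log Z$ and $D(q\|Q)=-\log Z'$. Thus $Z,Z'\le1$. In fact $Z<1$. Otherwise $p=P$, so $\lambda=0$ by property 1, and then $q=Q$ and $B=0$.

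Write $\mathbb E$ for expectation under $Q$ given a value of $x_S$ in the support of $Q_S$. By (10), the identities $p_S=P_S$ and $q_S=Q_S$ say that, for every such value,
$$\mathbb E\,(s/r)^\lambda=Z<1,\qquad\mathbb E\,e^{\lambda(r-s)}=Z'\le1. \tag{11}$$
If $\lambda\ge1$, Jensen's inequality in the second identity gives $\mathbb E(s/r)\ge1$, and then in the first gives $Z\ge1$. Therefore $\lambda<1$.

*Step 3: The function $s$ is positive on $\Omega$.* Suppose that $s(x)=0$ for some $x\in\Omega$. Mix the point mass at $x$ into $p$ with weight $t$ and into $q$ with weight $u$. As $t,u\to0$, the changes in $G$ and $I$ are, respectively,
$$t\log t+r(x)u+O(t)+o(u),\qquad t\log t+\lambda r(x)u+O(t)+o(u).$$
Choose $\alpha>1$ with $\lambda\alpha<1$, and set $r(x)u=\alpha t\log(1/t)$. For small $t$ we obtain $G>0$ and $I<B$, contradicting property 3. So $s>0$ on $\Omega$, and $Z<1$ now implies $\lambda>0$.

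*Step 4: The contradiction.* Let $\phi(t)=t^{1-\lambda}e^{-\lambda t}$. By (10),
$$\frac pq=s\,\frac{Z'}{Z}\,\frac{\phi(r)}{\phi(s)}\quad\text{on }\Omega.$$
For each value of $x_T$, the number $s$ is a weighted average of $p/q$ over the points of $\Omega$ with that value. At least one of these points has $p/q\le s$. Hence $\phi(s)\ge(Z'/Z)\min_\Omega\phi(r)$ throughout $\Omega$.

Condition on a value of $x_S$ that attains this minimum. Jensen's inequality and (11) give
$$\log\frac{Z'}{Z}\le\mathbb E\log\frac{\phi(s)}{\phi(r)}=(1-\lambda)\,\mathbb E\log\frac sr+\lambda\,\mathbb E(r-s)\le\frac{1-\lambda}{\lambda}\log Z+\log Z'.$$
Thus $Z\ge1$, contradicting (11). This proves the claim. ∎

## References

[1] V. Y. F. Tan, M. Johnson, and A. S. Willsky, "Necessary and sufficient conditions for high-dimensional salient feature subset recovery," in *Proc. IEEE ISIT*, 2010, pp. 1388–1392.

[2] R. R. Bahadur and S. L. Zabell, "Large deviations of the sample mean in general vector spaces," *Ann. Probab.*, vol. 7, pp. 587–621, 1979.

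[3] R. Cerf and P. Petit, "A short proof of Cramér's theorem in ℝ," *Amer. Math. Monthly*, vol. 118, 2011, arXiv:1002.3496.

[4] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," *IEEE Trans. Inf. Theory*, vol. 64, 2018, arXiv:1607.02653.

[5] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. 15, pp. 52–60, 1967.

[6] I. Sason, "On data-processing and majorization inequalities for $f$-divergences with applications," *Entropy*, vol. 21, 2019, arXiv:1911.02436.

[7] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," arXiv:1501.07440.

[8] S. Hara, T. Katsuki, H. Yanagisawa, M. Imaizumi, T. Ono, R. Okamoto, and S. Takeuchi, "Consistent nonparametric different-feature selection via the sparsest $k$-subgraph problem," arXiv:1707.09688.

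[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley-Interscience, 2006.

[10] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, pp. 5847–5861, 2010.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
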